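# The cost of interpolating between REINFORCE and policy iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator view of policy gradient methods provides a family of improvement operators, $\pi \mapsto (Q^\pi)^{1/\alpha}\pi$, that joins REINFORCE ($\alpha=1$) to greedy policy improvement ($\alpha\to0$). We determine the worst-case convergence rate of this family, including the leading constant. With $A$ actions and effective horizon $H$, the error after $T$ exact tabular updates with $\alpha\in(0,1)$ is asymptotically

$$\frac{2}{e^2}\cdot\frac{1-\alpha}{1+\alpha}\cdot\frac{H^3\log A}{T}.$$

Both ends of the family have error $O(H^2\log A/T)$. Every intermediate operator is therefore slower by a factor of the horizon, and the loss grows as the operator approaches the greedy one. We also show that choosing $\alpha$ by the line search proposed with these operators can require a number of iterations exponential in $H$, and that shifting the rewards restores the $H^2$ rate for constant $\alpha$.

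## 1 Introduction

Algorithms that improve a policy from its action values differ in how strongly they react to those values. Policy iteration moves all the probability to the best action. The operator version of REINFORCE, Op-Reinforce, only multiplies the probability of each action by its value. Ghosh, Machado and Le Roux [6] placed the two in one family by raising the values to a power $1/\alpha$. They proved that, under a matching $\alpha$-divergence projection, the best realizable policy remains a fixed point. They also observed that small values of $\alpha$ speed up learning in a gridworld, and proposed to select $\alpha$ by a line search on their global lower bound on the return.

It is natural to hope that these results extend to convergence rates. Policy iteration converges geometrically, so an operator that lies between it and Op-Reinforce should be at least as fast as Op-Reinforce. We are not aware of any rate for $\alpha\ne1$, even in the tabular case.

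In this work, we show that no such extension is possible. We prove an upper bound on the error of every operator with $\alpha\in(0,1)$, and we construct deterministic MDPs that match it up to a factor $1+o(1)$. The rate is cubic in the horizon, whereas that of Op-Reinforce is quadratic. The examples use exact values, tabular policies and a uniform initial policy, so the slowdown comes from the improvement operator alone.

We also study two ways of modifying the method. (a) The line search of [6] can need exponentially many iterations, even if every step must retain 99% of the gain certified for Op-Reinforce. (b) Shifting the rewards upward, usually seen as a source of slowness, removes the extra factor of the horizon.

## 2 Background

We work with finite discounted MDPs with $A\ge2$ actions, transition probabilities $P(s'|s,a)$, rewards $r(s,a)\in[0,1]$, initial distribution $d_0$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, its unnormalized discounted state occupancy is $d^\pi$, and its expected return is $J(\pi)=\mathbb E_{d_0}[V^\pi]$. Stars denote optimal quantities. Logarithms are natural.

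### 2.1 Polynomial improvement operators

For $\alpha>0$, let $k=1/\alpha$. In the tabular case, the projections of [6] leave the action probabilities unchanged, and their state-action update [6, Section 4.1.1] becomes

$$\mathcal I_\alpha\pi(a|s)=\frac{\pi(a|s)\,Q^\pi(s,a)^{k}}{\sum_{a'}\pi(a'|s)\,Q^\pi(s,a')^{k}}. \tag{1}$$

If $V^\pi(s)=0$, the policy at $s$ is left unchanged. We start from the uniform policy $\pi_0$, set $\pi_{t+1}=\mathcal I_\alpha\pi_t$, and abbreviate $V^{\pi_t},Q^{\pi_t}$ to $V_t,Q_t$.

The case $\alpha=1$ is Op-Reinforce. For a policy with full support, $\mathcal I_\alpha\pi$ tends to a greedy policy as $\alpha\to0$, so we let $\alpha=0$ stand for policy iteration.

### 2.2 Worst-case error and regret

For fixed $A$ and $\gamma$, define

$$\mathrm{Err}_\alpha(T)=\sup\big(J^*-J(\pi_T)\big),\qquad \mathrm{Reg}_\alpha=\sup\sum_{t=0}^\infty\big(J^*-J(\pi_t)\big),$$

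where the suprema range over all MDPs, with any number of states. Requiring the rewards to be strictly positive does not change either quantity (Appendix A). The returns $J(\pi_t)$ are nondecreasing, so

$$\mathrm{Err}_\alpha(T)\le \mathrm{Reg}_\alpha/(T+1). \tag{2}$$

Policy iteration satisfies $J^*-J(\pi_T)\le\gamma^TH$ [12], and hence $\mathrm{Reg}_0\le H^2$.

## 3 The Worst-Case Rate of Polynomial Returns

The following proposition is our main result. All proofs are in the Appendix.

**Proposition 1.** *Let $c_\alpha=\frac{2}{e^2}\cdot\frac{1-\alpha}{1+\alpha}$. For all $\alpha\in(0,1]$, $A\ge2$, $\gamma\in(0,1)$ and $T\ge1$,*

$$\mathrm{Reg}_\alpha=\Big(c_\alpha+O\big(H^{-1/2}\big)\Big)H^3\log A,$$

$$\mathrm{Err}_\alpha(T)=\Big(c_\alpha+O\Big(H^{-1/2}+\frac{H^2\log A}{T}\Big)\Big)\frac{H^3\log A}{T},$$

*where the implied constants are absolute. The lower bounds already hold over deterministic MDPs with $O(H)$ states.*

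For fixed $\alpha\in(0,1)$, the worst-case number of iterations needed to reach error $\epsilon$ is therefore $(1+o(1))\,c_\alpha H^3\log A/\epsilon$, as $H\to\infty$ and $\epsilon/H\to0$. Together with Proposition 2 below, this describes the whole family.

| Operator | Worst-case regret |
|---|---|
| $\alpha=0$ (policy iteration) | at most $H^2$ |
| $0<\alpha<1$ | $(1+o(1))\,c_\alpha H^3\log A$ |
| $\alpha=1$ (Op-Reinforce) | $H^2\log A$ |
| $\alpha>1$ | $\alpha H^2\log A$ |

**For long horizons, every operator strictly between Op-Reinforce and policy iteration is slower than both in the worst case.** Moreover, $c_\alpha$ increases as $\alpha$ decreases. This is compatible with $\mathcal I_\alpha$ tending to the greedy operator, because that limit concerns a single step. After several steps, $\pi_t\propto(\prod_{i<t}Q_i)^k$ follows the product of all past values, while policy iteration only uses the latest.

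### 3.1 Larger powers help until Op-Reinforce is reached

The analysis rests on comparing the normalizer of Eq. 1 with the value of the state. Let

$$M_t(s)=\Big(\sum_a\pi_t(a|s)Q_t(s,a)^k\Big)^{1/k},\qquad \rho_t(s)=\log\frac{M_t(s)}{V_t(s)}.$$

The update multiplies the probability of $a$ by $(Q_t(s,a)/M_t(s))^k$. Actions are thus judged against $M_t(s)$, although the policy only earns $V_t(s)$. We call $\rho_t(s)$ the *overcharge*. For positive rewards, telescoping gives

$$\sum_{t<T}\log\frac{Q_t(s,a)}{V_t(s)}=\alpha\log\big(A\,\pi_T(a|s)\big)+\sum_{t<T}\rho_t(s). \tag{3}$$

The first term is at most $\alpha\log A$, and it is the benefit of a large power. When $\alpha\ge1$, the power mean inequality gives $\rho_t\le0$, so this benefit is free. This elementary case serves as our baseline.

**Proposition 2.** *If $\alpha\ge1$, then $\mathrm{Reg}_\alpha=\alpha H^2\log A$.*

### 3.2 An upper bound on the cost of larger powers

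When $\alpha<1$, the overcharge is nonnegative. We bound it by $(1-\alpha)\log(V_{t+1}(s)/V_t(s))$, so its total depends on how small the early values can be. A reward that is $h$ steps away may be attenuated by $A^{-h}$ under the uniform policy. The overcharge of the first step, however, is at most $\log A$, and after that step the attenuation is no worse than about $A^{-h/(1+\alpha)}$. This explains the ratio $\frac{1-\alpha}{1+\alpha}$.

**Proposition 3.** *If $\alpha\in(0,1]$, then*

$$\mathrm{Reg}_\alpha\le c_\alpha H^3\log A+H^2(4\log A+2\log H).$$

The factor $2/e^2$ comes from the position of the rewards. If they begin after $n$ steps, they are worth at most $H\gamma^n$, and the distances $h$ along the way add up to about $n^2/2$. The product is largest near $n=2H$.

### 3.3 A ladder on which the bound is attained

To match Proposition 3, almost every state on the optimal path must incur almost the largest possible overcharge. We arrange for all of them to do so at $t=1$.

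The MDP is a ladder with two rails. The main rail ends in reward $1$ and the second rail ends in reward $1/2$. At most levels, a rung lets the agent cross to the second rail. At about $\sqrt n$ levels, the rung is replaced by an exit with a tiny reward. The exits keep the value $u$ of the main rail exponentially small at $t=1$. Their rewards are chosen so that the probability of taking a rung at $t=1$ is also about $u$.

The second rail is learned in one step. At $t=1$, a rung is therefore a rare action with a large value, which gives $V_1\approx u$ and $M_1\approx u^\alpha$ on a logarithmic scale. The next update lowers the probability of staying on the main rail to about $u^{k-1}$. Since $V_1$ is still about $u$, the level above faces the same situation and makes the same mistake. The levels then recover one after another, and a typical level takes order $n\log A$ iterations to do so.

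**Proposition 4.** *Let $\alpha\in(0,1)$, and let $n\ge900$ and $T\ge n^2\log A$ be integers. Suppose that*

$$\Lambda=\Big(\frac{1-\alpha}{1+\alpha}\cdot\frac{n^2}{2}-7n^{3/2}\Big)\log A$$

*is positive. Then there is a deterministic MDP with at most $3n$ states such that $J^*=H\gamma^{n+1}$ and*

$$J^*-J(\pi_T)\ge J^*\,(1-e^{-n})\,(1-e^{-\Lambda/T}).$$

Op-Reinforce escapes this trap because $M_t=V_t$ when $\alpha=1$. It can divide the probability of the optimal action by some factor only if the value of the state exceeds that of the action by the same factor. The level above then sees this larger value.

## 4 Other ways of using polynomial returns

We now ask whether the slowdown can be avoided by adapting $\alpha$ or by changing the rewards.

### 4.1 A certified line search can be exponentially slow

Proposition 6 of [6] states that $J(\pi)\ge J(\mu)+\Delta_\mu(\pi)$ whenever the support of $\mu$ covers that of $\pi$, where

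$$\Delta_\mu(\pi)=\sum_s d^\mu(s)\sum_a\mu(a|s)Q^\mu(s,a)\log\frac{\pi(a|s)}{\mu(a|s)}$$

and terms with a zero coefficient are omitted. Op-Reinforce maximizes this certified gain. The line search described in the appendix of [6] takes the most aggressive step that keeps half of it.

More generally, for $\kappa\in(0,1)$, the *$\kappa$-line search* sets $\pi_{t+1}=\mathcal I_{\alpha_t}\pi_t$, where $\alpha_t$ is the smallest $\alpha\in(0,1]$ such that

$$\Delta_{\pi_t}(\mathcal I_\alpha\pi_t)\ge\kappa\,\Delta_{\pi_t}(\mathcal I_1\pi_t). \tag{4}$$

One might expect this rule to be at most $1/\kappa$ times slower than Op-Reinforce. It can be much slower.

**Proposition 5.** *Let $H\ge3$ and $\kappa\in(0,1)$. There is an MDP with deterministic transitions and at most $H+3$ states on which the $\kappa$-line search satisfies*

$$J^*-J(\pi_t)>\frac H{27}\qquad\text{for all }\ t\le\frac{1-\kappa}{2}A^{\lfloor H\rfloor-2}-2.$$

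By Proposition 2, Op-Reinforce reaches error $H/27$ within $27H\log A$ iterations on every MDP. By Proposition 3, any constant $\alpha<1$ does so within $O(H^2\log A)$ iterations.

The failure has two causes. The test in Eq. 4 barely sees states that are rarely visited, so it accepts a huge first step that damages one of them. Once that state matters, the same test only accepts powers below $3$, and the damage is repaired slowly.

### 4.2 Shifting the rewards removes the slowdown

A large overcharge requires values that grow by a large factor. Adding a constant to the rewards rules this out.

**Proposition 6.** *Let $\alpha\in(0,1]$. On every MDP, the iteration $\pi_{t+1}\propto\pi_t\,(Q_t+H)^{1/\alpha}$ satisfies*

$$\sum_{t\ge0}\big(J^*-J(\pi_t)\big)\le2H^2\big(\alpha\log A+(1-\alpha)\log2\big).$$

For Op-Reinforce, a shift acts as a KL penalty and may slow learning [6, 9]. For larger powers, it improves the worst case by a factor of order $H$. It also lets a small $\alpha$ remove the dependence on $A$.

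## 5 Related Work

The case $\alpha=1$ is also known as EM policy search [5], reward-weighted regression [11] and success conditioning [13]. Štrupl et al. [14] proved that it converges to an optimal policy, at an asymptotically linear rate in finite MDPs. Brun and Sun [4] gave an $O(1/\epsilon)$ iteration bound for single-period problems, and an $O(\epsilon^{-p})$ bound for discounted ones with an instance-dependent $p>1$. Both works use the product form of the iterates, and Eq. 3 with $\alpha=1$ is the telescoping identity of [4]. The overcharge vanishes in that case, so the phenomenon studied here does not arise.

Exponential weights, $\pi_{t+1}\propto\pi_te^{\beta Q_t}$, give the natural policy gradient. Agarwal et al. [1] bound its error by $(H\log A/\beta+H^2)/T$, building on the state-by-state regret analysis of Even-Dar et al. [16]. Barua and Khodadadian [2] prove a matching iteration lower bound at a particular step size. Growing or adaptive step sizes yield linear convergence [7, 15]. The bound of [1] only improves as the operator becomes greedier, which is the opposite of Proposition 1.

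Our upper bound follows the plan of [1, 16], with a logarithmic inequality replacing the performance difference lemma. Comparing the normalizer with the next value is taken from [1], and is in the spirit of the be-the-leader argument [8]. The sharp constant requires two further ingredients, Lemmas 3 and 4.

Chains in which a wrong action forfeits all reward are a standard source of exponentially small values. Li et al. [10] used a chain along which delays compound to show that softmax policy gradient can take exponential time. Our ladder borrows the idea of passing a delay from level to level, but its mechanism is different, since Eq. 1 involves neither the state occupancy nor the scale of the values. Finally, Bhandari and Russo [3] show that line search on the true return gives linear convergence when the initial distribution has full support. Proposition 5 concerns line search on a lower bound.

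## 6 Conclusion

We determined the worst-case rate of the polynomial improvement operators. They share the optimal fixed point of Op-Reinforce and approach the greedy operator in a single step, but they match the speed of neither. For long horizons, $\alpha=1$ has smaller worst-case regret than any other fixed positive $\alpha$, and the certified line search can be exponentially slower than using no line search.

These are worst-case statements about the state-action formulation. The hard MDPs have sparse rewards, and the ladder depends on $\alpha$ and $T$. The results are thus consistent with the speedups observed in [6], but they show that any guarantee of such a speedup needs assumptions on the MDP. Proposition 6 gives one simple modification under which larger powers are provably safe.

## Broader Impact

This work analyzes idealized algorithms, and we foresee no direct societal consequences.

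## References

[1] A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

[3] J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.

[4] M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

[5] P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

[6] D. Ghosh, M. C. Machado and N. Le Roux. An operator view of policy gradient methods. *NeurIPS*, 2020.

[7] E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

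[8] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[9] N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

[10] G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

[11] J. Peters and S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.

[12] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[13] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. *ICML*, 2026.

[14] M. Štrupl, F. Faccio, D. Ashley, R. Srivastava and J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.

[15] L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

[16] E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

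---

# Appendix

**Throughout the Appendix, $k=1/\alpha$, $\ \lambda=\frac{\log A}{1+\alpha}$ and $\theta=e^{-\lambda}$.**

## A Monotonicity and zero rewards

**Lemma 1.** *For every $\alpha>0$ and every state $s$,*

$$V_{t+1}(s)\ge\sum_a\pi_{t+1}(a|s)Q_t(s,a)\ge V_t(s). \tag{5}$$

*If the rewards are replaced by $\xi+(1-\xi)r$, then each $\pi_t$ is continuous in $\xi$ at $\xi=0$.*

*Proof.* The second inequality is trivial if $V_t(s)=0$. Otherwise it reads $\mathbb E[Q_t^{k+1}]\ge\mathbb E[Q_t^k]\,\mathbb E[Q_t]$ for $a\sim\pi_t(\cdot|s)$. This holds because two increasing functions of one random variable have nonnegative covariance. Iterating the monotone Bellman operator of $\pi_{t+1}$ from $V_t$ then gives the first inequality.

If $V_0(s)=0$ in the original MDP, no positive reward is reachable from $s$. All actions at $s$ then have the same value under every policy and every $\xi$, so the policy stays uniform there. At any other state, $V_t(s)\ge V_0(s)>0$ when $\xi=0$, so the denominator of Eq. 1 is positive. Continuity follows by induction on $t$. ∎

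The error at time $T$ and every partial sum of the regret are thus continuous at $\xi=0$. We may therefore assume positive rewards in upper bounds and use zero rewards in lower bounds.

## B Upper bounds

In this section rewards are positive. We write $\mathbb E^*$ for the expectation over a trajectory $(s_j,a_j,r_j)_{j\ge0}$ of a deterministic optimal policy, with $s_0\sim d_0$. Note that $\mathbb E^*\sum_j\gamma^jV^*(s_j)\le H^2$.

Let $\psi(x,y)=x\log(x/y)$, with $\psi(0,0)=0$. This function is jointly convex and positively homogeneous, and hence subadditive (the log-sum inequality). It is nonincreasing in $y$, and $\psi(x,y)\ge x-y$.

### B.1 From overcharges to regret

**Lemma 2.** *For all $\alpha>0$ and $T\ge1$,*

$$\sum_{t<T}\big(J^*-J(\pi_t)\big)\le\mathbb E^*\sum_{j\ge0}\gamma^jV^*(s_j)\Big(\alpha\log A+\sum_{t<T}\rho_t(s_j)\Big). \tag{6}$$

*If $\alpha\le1$, then also*

$$\rho_t(s)\le(1-\alpha)\log\frac{V_{t+1}(s)}{V_t(s)},\qquad\rho_0(s)\le(1-\alpha)\log A. \tag{7}$$

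*Proof.* Let $a$ be the optimal action at $s$. Since $V^*(s)=Q^*(s,a)$,

$$\psi\big(V^*(s),V_t(s)\big)=V^*(s)\log\frac{Q_t(s,a)}{V_t(s)}+\psi\big(Q^*(s,a),Q_t(s,a)\big).$$

By subadditivity and $\psi(r,r)=0$, the last term is at most $\gamma\sum_{s'}P(s'|s,a)\,\psi(V^*(s'),V_t(s'))$. Unrolling this inequality gives

$$J^*-J(\pi_t)\le\mathbb E^*\psi\big(V^*(s_0),V_t(s_0)\big)\le\mathbb E^*\sum_j\gamma^jV^*(s_j)\log\frac{Q_t(s_j,a_j)}{V_t(s_j)}.$$

Summing over $t$ and using Eq. 3 with $\pi_T\le1$ proves Eq. 6.

Now let $\alpha\le1$, fix $s$, and take expectations over $a\sim\pi_t(\cdot|s)$. Since $k=\alpha+(1-\alpha)(k+1)$, Hölder's inequality and Eq. 5 give

$$\mathbb E[Q_t^k]\le\mathbb E[Q_t]^\alpha\,\mathbb E[Q_t^{k+1}]^{1-\alpha}\le V_t^\alpha\big(V_{t+1}\,\mathbb E[Q_t^k]\big)^{1-\alpha}.$$

Thus $M_t\le V_t^\alpha V_{t+1}^{1-\alpha}$. Finally, since $\pi_0$ is uniform and $k\ge1$,

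$$M_0=A^{-\alpha}\|Q_0(s,\cdot)\|_k\le A^{-\alpha}\|Q_0(s,\cdot)\|_1=A^{1-\alpha}V_0.\qquad∎$$

**Proof of Proposition 2.** For $\alpha\ge1$ we have $\rho_t\le0$, so Eq. 6 gives $\mathrm{Reg}_\alpha\le\alpha H^2\log A$.

For the converse, take a single state in which action 1 pays $1$ and the others pay $1-\delta$. With $p_t=\pi_t(1)$, we have $J^*-J(\pi_t)=H\delta(1-p_t)$ and $Q_t(1)\in[(1-\delta)H,H]$. The other actions have value $Q_t(1)-\delta$, so

$$\frac{p_t}{p_{t+1}}=1-(1-p_t)\Big(1-\big(1-\delta/Q_t(1)\big)^k\Big).$$

As $\delta\to0$, uniformly in $t$,

$$\log\frac{p_{t+1}}{p_t}=(1+O(\delta))\,\frac{k}{H^2}\big(J^*-J(\pi_t)\big).$$

The odds of action 1 grow by a factor of at least $(1-\delta/H)^{-k}$ per step, so $p_t\to1$ and the left-hand side sums to $\log A$. The regret therefore tends to $\alpha H^2\log A$. ∎

**Proof of Proposition 6.** The iteration is Eq. 1 for the rewards $(1+r)/2$. In that MDP, $V_T/V_0\le2$ at every state, so Eq. 7 gives $\sum_{t<T}\rho_t\le(1-\alpha)\log2$. Apply Eq. 6, and note that differences of returns are twice as large in the original MDP. ∎

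### B.2 The value after one step

**Lemma 3.** *If $\alpha\in(0,1]$, then for the optimal trajectory started at any state $s$,*

$$V_1(s)\ge\mathbb E^*\Big[\sum_{m\ge0}\gamma^m\theta^{m+1}r_m\ \Big|\ s_0=s\Big].$$

*Proof.* Since $\|Q_0(s,\cdot)\|_k\le AV_0(s)$, every action $a$ satisfies

$$V_1(s)\ge\pi_1(a|s)\,Q_1(s,a)\ge\Big(\frac{Q_0(s,a)}{A\,V_0(s)}\Big)^kQ_1(s,a).$$

Equivalently, $V_0(s)V_1(s)^\alpha\ge A^{-1}Q_0(s,a)Q_1(s,a)^\alpha$.

The geometric mean $g(x,y)=(xy^\alpha)^{1/(1+\alpha)}$ is concave and positively homogeneous, and hence superadditive. It also satisfies $g(r,r)=r$. Setting $G(s)=g(V_0(s),V_1(s))$, we obtain

$$G(s)\ge\theta\,g\big(Q_0(s,a),Q_1(s,a)\big)\ge\theta\Big(r(s,a)+\gamma\sum_{s'}P(s'|s,a)G(s')\Big).$$

Unroll this inequality along the optimal policy, and use $V_1\ge G$, which follows from $V_1\ge V_0$. ∎

### B.3 The worst position for the rewards

**Lemma 4.** *For any sequence $r_m\in[0,1]$, let $R_j=\sum_{m\ge j}\gamma^mr_m$ and $W_j=\sum_{m\ge j}\gamma^m\theta^{m-j+1}r_m$. Then*

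$$\sum_{j\ge0}\psi(R_j,W_j)\le\lambda\big(2e^{-2}H^3+3H^2\big)+2H^2\log H.$$

*Proof.* Call an index $m$ *rich* if $r_m\ge1/H$, and *poor* otherwise. Let $R'_j,W'_j$ be the sums restricted to rich indices. By subadditivity,

$$\psi(R_j,W_j)\le\psi(R'_j,W'_j)+\lambda\sum_{\text{poor }m\ge j}\gamma^mr_m(m-j+1).$$

Summed over $j$, the last term is at most $\frac\lambda H\sum_j\gamma^j\sum_i(i+1)\gamma^i=\lambda H^2$.

If no index $m\ge j$ is rich, then $\psi(R'_j,W'_j)=0$, and we omit this $j$ from the sums below. Otherwise let $j+D_j$ be the first such index. Then $R'_j\le H\gamma^{j+D_j}$ and $W'_j\ge\gamma^{j+D_j}\theta^{D_j+1}/H$, so

$$\psi(R'_j,W'_j)\le R'_j\,(\lambda D_j+\lambda+2\log H).$$

Since $\sum_jR'_j\le H^2$, it remains to prove that $\sum_jR'_jD_j\le2e^{-2}H^3+H^2$.

For a rich index $m$, let $y_m$ be the number of poor indices before $m$. We have $D_j=0$ if $j$ is rich, and $D_j\le i$ if $j$ is the $i$-th poor index counted backward from $m$. Hence

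$$\sum_jR'_jD_j=\sum_{\text{rich }m}\gamma^mr_m\sum_{j\le m}D_j\le\sum_{\text{rich }m}\gamma^{m-y_m}\cdot\gamma^{y_m}\frac{y_m(y_m+1)}2.$$

The exponent $m-y_m$ counts the rich indices before $m$, so it takes each value at most once. Therefore $\sum_{\text{rich }m}\gamma^{m-y_m}\le H$. Since $\gamma\le e^{-1/H}$, every $y\ge0$ satisfies $\gamma^yy^2/2\le2e^{-2}H^2$ and $\gamma^yy/2\le H$. This proves the claim. ∎

**Proof of Proposition 3.** Use the second bound of Eq. 7 at $t=0$ and the first at $t\ge1$. Since $V_T\le V^*$,

$$\alpha\log A+\sum_{t<T}\rho_t(s)\le\log A+(1-\alpha)\log\frac{V^*(s)}{V_1(s)}.$$

By Eq. 6, the regret is at most

$$H^2\log A+(1-\alpha)\,\mathbb E^*\sum_j\psi\big(\gamma^jV^*(s_j),\ \gamma^jV_1(s_j)\big).$$

Define $R_j$ and $W_j$ from the rewards of the optimal trajectory. Then $\gamma^jV^*(s_j)=\mathbb E^*[R_j|s_j]$, and Lemma 3 gives $\gamma^jV_1(s_j)\ge\mathbb E^*[W_j|s_j]$. By monotonicity of $\psi$ in its second argument and Jensen's inequality, the expectation above is at most $\mathbb E^*\sum_j\psi(R_j,W_j)$. We conclude by applying Lemma 4 to each trajectory, with $2e^{-2}(1-\alpha)\lambda=c_\alpha\log A$ and $\lambda\le\log A$. ∎

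## C The ladder

In the remaining sections, $\langle v\rangle$ denotes an absorbing state in which every action pays $v$. All other states pay $0$, and every action that is not listed leads to $\langle0\rangle$.

### C.1 Construction

Fix $\alpha,n,T,\Lambda$ as in Proposition 4. Let $\ell=\lceil\sqrt n\rceil$ and, for $j\ge0$,

$$w_j=A(n+1)\,2^j\theta^{j\ell},\qquad B_j=A^{j\ell-1}w_j=(n+1)\,2^j\theta^{-\alpha j\ell}.$$

The last equality uses $A\theta=\theta^{-\alpha}$. Since $\theta\le A^{-1/2}$ and $\ell\ge30$, we have $w_1\le4(\ell^2+1)2^{-\ell/2}\le1/2$ and $2\theta^\ell\le1$. Thus $w_j\le1/2$ for all $j\ge1$.

Set $x_0=\langle1\rangle$ and $y_0=\langle1/2\rangle$. The initial state is $x_{n+1}$, and the transitions are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $y_h$, $1\le h<n$ | $y_{h-1}$ | $\langle0\rangle$ |
| $x_h$, $1\le h\le n$, $\ell\nmid h$ (a *rung*) | $x_{h-1}$ | $y_{h-1}$ |
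| $x_h$, $1\le h\le n$, $h=j\ell$ (an *exit*) | $x_{h-1}$ | $\langle\gamma^{h-1}w_j\rangle$ |
| $x_{n+1}$ | $x_n$ | $\langle\gamma^ne^{-\Lambda/T}\rangle$ |

Eq. 1 is unchanged if all action values at a state are divided by the same constant. Let $u_h(t)$, $m_h(t)$ and $b_h(t)$ denote $V_t(x_h)$, $M_t(x_h)$ and $Q_t(x_h,2)$, each divided by $H\gamma^h$. In these units, $u_0(t)=1$ and action 1 at $x_h$ has value $u_{h-1}(t)$.

The first update puts probability one on action 1 at every $y_h$ with $h\ge1$. At a rung, we therefore have $b_h(0)=A^{1-h}/2$ and $b_h(t)=1/2$ for $t\ge1$. At the exit $h=j\ell$, we have $b_h(t)=w_j$ for all $t$. Always taking action 1 is optimal, so $J^*=H\gamma^{n+1}$.

### C.2 The overcharge at $t=1$

**Lemma 5.** *In the ladder, $\sum_{h=1}^n\rho_1(x_h)\ge\Lambda+n$.*

*Proof.* Throughout, $0\le h\le n$ and $j=\lfloor h/\ell\rfloor$.

*Values at $t=0$.* Let $N_h=A^hu_h(0)$. Then $N_0=1$ and $N_h-N_{h-1}=A^{h-1}b_h(0)$. This increment equals $1/2$ at a rung and $B_j$ at an exit. Since $B_0=n+1$ and $B_i\ge2B_{i-1}$,

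$$N_h\le\sum_{i=0}^jB_i\le2B_j,\qquad\text{and}\qquad N_h\ge B_j\ \text{ if }j\ge1.$$

*The policy $\pi_1$.* At $x_h$, actions 1 and 2 have probabilities proportional to $N_{h-1}^k$ and $(N_h-N_{h-1})^k$. The other actions have probability zero. At an exit,

$$\pi_1(1|x_h)\le(2B_{j-1}/B_j)^k=\theta^\ell. \tag{8}$$

At a rung with $j\ge1$, let $p_h=\pi_1(2|x_h)$. Since $N_{h-1}\ge B_j$ and $N_{h-1}^k+2^{-k}\le N_h^k$,

$$(4B_j)^{-k}\le p_h\le B_j^{-k}\le\theta^{j\ell}\le\frac{w_j}{2n}. \tag{9}$$

*Values at $t=1$.* We show by induction on $j$ that $u_h(1)\le3w_j$. This holds for $j=0$ because $w_0\ge1$. For $j\ge1$, Eq. 8 and $w_j=2\theta^\ell w_{j-1}$ give

$$u_{j\ell}(1)\le\theta^\ell\cdot3w_{j-1}+w_j=\tfrac52w_j.$$

Each subsequent rung with the same $j$ satisfies $u_h(1)\le u_{h-1}(1)+p_h$. By Eq. 9, these rungs add at most $w_j/2$ in total, which completes the induction.

*Overcharges.* At a rung with $j\ge1$, Eq. 9 gives $m_h(1)\ge p_h^\alpha/2\ge1/(8B_j)$. Therefore

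$$\rho_1(x_h)\ge-\log(24B_jw_j)=(1-\alpha)\lambda\,j\ell-\log\big(24A(n+1)^24^j\big).$$

All overcharges are nonnegative because $k\ge1$. Hence this inequality also holds at rungs with $j=0$, and we may drop the exits from the sum.

There are at most $n/\ell$ exits, and $j\ell\ge h-\ell$, so

$$\sum_{\text{rungs}}j\ell\ge\frac{n^2}2-n\ell-\frac{n^2}\ell\ge\frac{n^2}2-3n^{3/2}.$$

For $n\ge900$ we have $1+\log_2(24(n+1)^2)\le\sqrt n$. Together with $j\le\sqrt n$ and $A\ge2$, this gives $\log(24A(n+1)^24^j)\le3\sqrt n\log A$. Since $(1-\alpha)\lambda=\frac{1-\alpha}{1+\alpha}\log A\le\log A$, we conclude that

$$\sum_{h=1}^n\rho_1(x_h)\ge\Big(\frac{1-\alpha}{1+\alpha}\cdot\frac{n^2}2-6n^{3/2}\Big)\log A\ge\Lambda+n.\qquad∎$$

### C.3 Overcharges add up along the ladder

**Proof of Proposition 4.** Let $L_h=-\sum_{t<T}\log u_h(t)$, so that $L_0=0$. Iterating Eq. 1 gives $\pi_T(a|x_h)=\frac1A\prod_{t<T}(Q_t(x_h,a)/M_t(x_h))^k$. These probabilities sum to one. For $1\le h\le n$ we have $b_h(t)\le1/2$, and since $A\ge2$,

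$$\prod_{t<T}m_h(t)^k=\frac1A\Big(\prod_{t<T}u_{h-1}(t)^k+\prod_{t<T}b_h(t)^k\Big)\le\max\big(e^{-L_{h-1}},\,2^{-T}\big)^k.$$

Moreover, $u_h(t)=e^{-\rho_t(x_h)}m_h(t)$, every overcharge is nonnegative, and $T\ge2$. Hence

$$L_h\ge\rho_1(x_h)+\min(L_{h-1},\,T\log2).$$

By induction and Lemma 5, $L_n\ge\min(\Lambda+n,\,T\log2)$. Since $T\ge n^2\log A$ and $\Lambda\le\frac12n^2\log A$, this minimum equals $\Lambda+n$.

At $x_{n+1}$, action 2 has normalized value $e^{-\Lambda/T}$ at all times. The probability $p=\pi_T(1|x_{n+1})$ thus satisfies

$$p\le\frac{\pi_T(1|x_{n+1})}{\pi_T(2|x_{n+1})}=e^{k(\Lambda-L_n)}\le e^{-n}.$$

Finally, $J(\pi_T)/J^*=u_{n+1}(T)\le p+(1-p)e^{-\Lambda/T}$, which gives the claim. ∎

**Proof of Proposition 1.** The upper bounds follow from Proposition 3 and Eq. 2, since $(1+\log H)/H=O(H^{-1/2})$.

For the lower bound on the error, let $n=\lfloor2H\rfloor$. Then

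$$\gamma^{n+1}=e^{-2}+O(1/H),\qquad\Lambda=\Big(2\,\frac{1-\alpha}{1+\alpha}+O(H^{-1/2})\Big)H^2\log A.$$

If $n<900$, or $T<n^2\log A$, or $\Lambda\le0$, then $c_\alpha=O(H^{-1/2}+H^2\log A/T)$ and there is nothing to prove. Otherwise, apply Proposition 4 with $1-e^{-x}\ge x(1-x/2)$ and $\Lambda\le2H^2\log A$:

$$T\,\mathrm{Err}_\alpha(T)\ge H\gamma^{n+1}(1-e^{-n})\,\Lambda\,\Big(1-\frac{H^2\log A}T\Big).$$

Substituting the two estimates gives the stated bound. The lower bound on $\mathrm{Reg}_\alpha$ follows from Eq. 2 by letting $T\to\infty$. ∎

## D The line search

**Proof of Proposition 5.** Let $n=\lfloor H\rfloor-2$. The initial distribution is uniform on $\{y,z_n\}$, and the transitions are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $y$ | $\langle1\rangle$ | $\langle0\rangle$ |
| $z_0$ | $y$ | $\langle2\gamma/3\rangle$ |
| $z_h$, $1\le h\le n$ | $z_{h-1}$ | $\langle0\rangle$ |

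This MDP has $n+5\le H+3$ states. Whatever power is used, the first update puts probability one on action 1 at $y,z_1,\dots,z_n$. In units of $\gamma^2H$, action 2 at $z_0$ always has value $2/3$. Action 1 has value $1/A$ at $t=0$ and value $1$ afterwards.

Let $g_t(k)=\Delta_{\pi_t}(\mathcal I_{1/k}\pi_t)$. This function is concave in $k$. The number $g_t(1)$ is a weighted sum of KL divergences. Since actions 1 and 2 at $z_0$ have positive probabilities and distinct positive values, $g_t(1)>0$ and $g_t(k)\to-\infty$ as $k\to\infty$. The line search therefore selects the unique $k>1$ with $g_t(k)=\kappa g_t(1)$.

*The first step is exponentially large.* Write $g_0(k)=\Gamma+\phi(k)$, where $\phi$ is the contribution of $z_0$. The term $\Gamma$ does not depend on $k$, and the state $y$ alone gives $\Gamma\ge\frac{\gamma H}{2A}\log A$.

A step with power $k$ produces log-odds $L=k\log(2A/3)>0$ in favor of action 2 at $z_0$. Since $d^{\pi_0}(z_0)=\frac12(\gamma/A)^n$,

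$$\phi(k)=\frac{\gamma^{n+2}H}{2A^{n+1}}\Big[\frac1A\log\frac{A}{1+e^{L}}+\frac23\log\frac{A}{1+e^{-L}}\Big].$$

The prefactor is at most $A^{-n}\Gamma/\log A$. The bracket is at most $2\log A$ and at least $-L/A\ge-L\log A$. Hence

$$g_0(k)\ge(1-LA^{-n})\,\Gamma,\qquad g_0(1)\le(1+2A^{-n})\,\Gamma.$$

Every $k\ge1$ with $L\le(1-\kappa)A^n-2$ thus passes the test in Eq. 4. Writing $L_t=\log\frac{\pi_t(2|z_0)}{\pi_t(1|z_0)}$, we obtain $L_1\ge(1-\kappa)A^n-2$.

*Later steps are bounded.* For $t\ge1$, only $z_0$ contributes to $g_t$. With $p=\pi_t(1|z_0)$, the function $g_t$ is a positive multiple of

$$k\ \mapsto\ \tfrac32\,p\,k\log\tfrac32-\big(1+\tfrac p2\big)\log\Big(1+p\big((\tfrac32)^k-1\big)\Big).$$

This expression is concave and vanishes at $k=0$. Suppose that $p\le1/10$, and take $k=3$. The first term is less than $1.83\,p$. By $\log(1+x)\ge x/(1+x)$, the subtracted term is at least $2.375\,p/1.2375>1.91\,p$. So $g_t(k)<0$ for all $k\ge3$, and the selected power is below $3$. Therefore

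$$L_{t+1}\ge L_t-3\log\tfrac32\ge L_t-2\qquad\text{whenever }L_t\ge\log9.$$

By induction, $L_t\ge(1-\kappa)A^n-2t\ge4>\log9$ for $1\le t\le\frac{1-\kappa}2A^n-2$. For these $t$, using $\gamma^{n+2}\ge\gamma^H\ge1/4$,

$$J^*-J(\pi_t)=\frac12\,\gamma^{n+2}H\cdot\frac{1-p}3\ge\frac{3H}{80}>\frac H{27}.$$

At $t=0$, the start state $y$ alone contributes an error of $\frac12\gamma H(1-1/A)>H/27$. ∎
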